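# A Short Proof of Closedness for Second-Order Dominance Constraints with Mixed-Integer Linear Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gollmer, Gotzes and Schultz showed that second-order dominance constraints induced by mixed-integer linear recourse define a multifunction that is closed under weak convergence of the data distribution. Their assumptions are a rational recourse matrix, complete and sufficiently expensive recourse, and finite first moments. We give a short proof under the same assumptions. It rests on the extraction of subsequences and on monotone convergence, and it uses neither parametric integer programming nor the Portmanteau Theorem. The mixed-integer linear equivalent for finite distributions is also rederived.

**Key Words.** Stochastic integer programming, stochastic dominance, weak convergence.

**AMS subject classifications.** 90C15, 90C11, 60E15.

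## 1 Introduction

Dominance constraints, introduced into stochastic programming in [5], ask that a random outcome be no worse than a benchmark. When small outcomes are preferred, $U$ dominates $V$ to second order ($U\succeq_2V$) if $\mathbb E\theta(U)\le\mathbb E\theta(V)$ for every nondecreasing convex $\theta$ such that both sides exist. For integrable $U$ and $V$ this is equivalent to

$$\mathbb E[U-\eta]_+\le\mathbb E[V-\eta]_+\qquad\forall\eta\in\mathbb R,\tag{1}$$

where $[t]_+:=\max\{t,0\}$; see [12, Section 1.5]. As in [9], we work with the form (1).

Gollmer, Gotzes and Schultz [9] apply this order to the costs of a two-stage problem. Let $Y:=\mathbb Z_+^{\bar m}\times\mathbb R_+^{m'}$, let $W$ be a rational matrix with $s$ rows, and let $c,q,T$ be real and of matching sizes. The cost of a first-stage decision $x$ under data $z\in\mathbb R^s$ is

$$f(x,z):=c^\top x+\Phi(z-Tx),\qquad \Phi(t):=\inf\{q^\top y: Wy=t,\ y\in Y\}.$$

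With random data $z(\omega)$ and a benchmark $a(\omega)$, their model is

$$\min\{g(x): f(x,z(\omega))\succeq_2a(\omega),\ x\in X\}.\tag{2}$$

Here $X\subseteq\mathbb R^m$ is a polyhedron, possibly with integer restrictions. We need only that $X$ is closed.

The main structural result of [9], its Proposition 2.2, says that under (A1)–(A3) below, the feasible set of (2) is a closed multifunction of the distribution of $z(\omega)$. The argument there imports the lower semicontinuity of $\Phi$ from [1, 2] and derives an integral inequality from the Portmanteau Theorem. It then applies Fatou's Lemma and a diagonal argument; on that last step see Remark 2.5. An adaptation to bilevel problems is stated in [3, Proposition 2.28].

The shortest alternative we know combines the lower semicontinuity of $\Phi$ with Fatou's Lemma for weakly converging measures [7, 15]. In place of the latter one can use Skorokhod's representation, or the Portmanteau Theorem for the product measures $\delta_x\otimes\mu$ that appear in [4]. Each of these routes quotes two results that contain the work, one on integer programs and one on weak convergence. Even the short proof of the Fatou lemma in [7] passes through semicontinuous envelopes, the Portmanteau inequality and a separate truncation.

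The proof below needs neither result. Penalizing the recourse equation produces bounded continuous functions, to which the definition of weak convergence applies directly. A one-paragraph lemma, which is all the integer programming required, shows that nothing is lost as the penalty grows.

The devices are classical, and our contribution is their combination into a direct proof. Infima over tails followed by monotone convergence occur in [7]. Lipschitz minorants are the Pasch–Hausdorff envelopes [14, Chapter 9], and norm penalties for mixed-integer programs are studied in [8]. The monotone subsequence in Lemma 2.1 is Dickson's lemma [6]. Finiteness arguments of this kind, and the splitting into integer and fractional parts, are familiar from the existence theory for integer programs; see Meyer [11].

Section 2 contains the proof of closedness. Section 3 treats the other proposition of [9], the linear equivalent for finite distributions.

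## 2 Structural Properties

Let $\mu$ and $\nu$ be the distributions of $z(\omega)$ and $a(\omega)$. The assumptions of [9] are:

**(A1)** (complete recourse) $W(Y)=\mathbb R^s$.

**(A2)** (sufficiently expensive recourse) There is $u\in\mathbb R^s$ with $W^\top u\le q$.

**(A3)** (finite first moments) $\int\|z\|\,\mu(dz)<\infty$ and $\int|a|\,\nu(da)<\infty$.

We use (A2) in the form

$$q^\top y\ge u^\top Wy\qquad\forall y\ge0.\tag{3}$$

**Lemma 2.1** *Assume (A2), with $W$ rational. If $y_k\in Y$ and $Wy_k\to t$, then some $y\in Y$ satisfies $Wy=t$ and $q^\top y\le\limsup_k q^\top y_k$.*

**Proof:** Write $y_k=w_k+\varphi_k$, with $w_k$ integral and all components of $\varphi_k$ in $[0,1)$. The vectors $Ww_k$ are bounded and have a common denominator, so they take finitely many values. Also, every sequence of nonnegative integers has a nondecreasing subsequence. Passing to a subsequence, which does not increase the upper limit, we may therefore assume

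$$Ww_k=Ww_1\ \ \forall k,\qquad w_1\le w_2\le\cdots\ \text{ componentwise},\qquad\varphi_k\to\varphi.$$

Put $y:=w_1+\varphi$. The first $\bar m$ components of $\varphi$ vanish, so $y\in Y$, and $Wy=\lim_kW(w_k+\varphi_k)=t$. Applying (3) to $w_k-w_1$ gives $q^\top w_1\le q^\top w_k$. Hence $q^\top y=\lim_kq^\top(w_1+\varphi_k)\le\limsup_kq^\top y_k$. $\square$

By (A1) and (3), $\Phi$ is finite. The lemma, applied to a minimizing sequence, shows that the infimum $\Phi(t)$ is attained. Applied to minimizers for right-hand sides $t_k\to t$, it shows that the sets $\{\Phi\le\gamma\}$ are closed. In particular, $f$ is Borel measurable.

Fix $\nu$ with finite first moment and put $A(\eta):=\int[a-\eta]_+\,\nu(da)$. For a Borel probability measure $\mu$ on $\mathbb R^s$ define

$$C(\mu):=\Big\{x\in X:\ \int[f(x,z)-\eta]_+\,\mu(dz)\le A(\eta)\quad\forall\eta\in\mathbb R\Big\}.$$

Under (A1)–(A3) this is the feasible set of (2); see Remark 2.3. Weak convergence $\mu_n\xrightarrow{w}\mu$ means that $\int h\,d\mu_n\to\int h\,d\mu$ for all bounded continuous $h$.

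**Proposition 2.2** *Assume (A1) and (A2), with $W$ rational, $X$ closed and $\nu$ of finite first moment. If $\mu_n\xrightarrow{w}\mu$, $x_n\in C(\mu_n)$ and $x_n\to x$, then $x\in C(\mu)$. In particular, $C$ is closed on the probability measures with finite first moment.*

**Proof:** Since $X$ is closed, $x\in X$. Fix $\eta\in\mathbb R$, and for $k=1,2,\dots$ put

$$h_k(z):=\min\Big\{k,\ \inf_{n\ge k,\ y\in Y}\big([c^\top x_n+q^\top y-\eta]_++k\,\|Tx_n+Wy-z\|\big)\Big\}.$$

Then $0\le h_k\le k$ and $h_k\le h_{k+1}$. As an infimum of $k$-Lipschitz functions, $h_k$ is $k$-Lipschitz. Choosing $y$ optimal for $\Phi(z-Tx_n)$ shows that $h_k(z)\le[f(x_n,z)-\eta]_+$ for all $n\ge k$. Therefore

$$\int h_k\,d\mu=\lim_n\int h_k\,d\mu_n\le A(\eta).\tag{4}$$

By monotone convergence, $h:=\sup_kh_k$ satisfies $\int h\,d\mu\le A(\eta)$. It remains to show that $[f(x,z)-\eta]_+\le h(z)$ for every $z$.

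Let $\gamma$ be a real number with $\gamma>h(z)$. For each $k>\gamma$, the inequality $h_k(z)<\gamma$ provides $n_k\ge k$ and $y_k\in Y$ with

$$c^\top x_{n_k}+q^\top y_k-\eta<\gamma,\qquad\|Tx_{n_k}+Wy_k-z\|<\gamma/k.$$

Thus $Wy_k\to z-Tx$, and Lemma 2.1 yields

$$f(x,z)-\eta\ \le\ c^\top x+\limsup_kq^\top y_k-\eta\ \le\ \gamma.$$

Since $\gamma>0$, we get $[f(x,z)-\eta]_+\le\gamma$, as required. $\square$

**Remark 2.3** (About first moments.) The proof uses no moments of $\mu_n$ or $\mu$. Their only role is to make $f(x,\cdot)$ integrable, so that (1) applies. For this [9] quotes an estimate from parametric integer programming, but a direct argument is available.

The closed sets $\{\Phi\le j\}$, $j\in\mathbb N$, cover $\mathbb R^s$. By Baire's theorem one of them contains a closed ball, say with center $t_0$ and radius $\varepsilon>0$. Since $Y+Y\subseteq Y$, the function $\Phi$ is subadditive. Hence $\Phi(t)\le M:=j+|\Phi(-t_0)|$ whenever $\|t\|\le\varepsilon$. For arbitrary $t$ and $r:=\lfloor\|t\|/\varepsilon\rfloor+1$ it follows that

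$$u^\top t\le\Phi(t)\le r\,\Phi(t/r)\le M(1+\|t\|/\varepsilon).$$

So (A1)–(A3) imply that $f(x,\cdot)$ is $\mu$-integrable.

**Remark 2.4** (About perturbed benchmarks.) The benchmark enters only in (4). The conclusion therefore persists if $x_n$ is feasible for $\mu_n$ and a benchmark $\nu_n$, provided that $\liminf_n\int[a-\eta]_+\,\nu_n(da)\le A(\eta)$ for all $\eta$. This holds if $\nu_n\xrightarrow{w}\nu$ with uniformly bounded moments of some order greater than one, which is the situation of [9, Remark 2.5].

**Remark 2.5** (About the diagonal step.) With $b_{nk}:=\int[f(x_k,z)-\eta]_+\,\mu_n(dz)$, the preprint version of [9] uses the inequality $\liminf_n\liminf_kb_{nk}\le\liminf_nb_{nn}$. It can fail under (A1)–(A3). Take

$$X=[0,1],\quad c=0,\quad T=1,\quad\Phi(t)=\min\{y_1:y_1-y_2=t,\ y_1\in\mathbb Z_+,\ y_2\ge0\},$$

together with $\nu=\delta_0$, $\mu_n=\delta_{1/n}$, $x_n=1/n$ and $\eta=0$. Then $x_n\in C(\mu_n)$ and $b_{nn}=0$, but $b_{nk}=1$ for all $k>n$. The proof above avoids this step because $h_k$ is a minorant for all $n\ge k$ at once. We have not compared the corresponding passage of the journal version.

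**Remark 2.6** (About first-order dominance.) Replace $[\,\cdot-\eta]_+$ throughout by the indicator function $\theta$ of $(\eta,\infty)$. The proof of Proposition 2.2 carries over, because $\theta$ is nonnegative and nondecreasing, and $\{\theta\le\gamma\}$ is a closed half-line or $\mathbb R$ for each $\gamma>0$. Under (A1) and (A2) this gives closedness for the first-order model of [10] as well.

## 3 Discrete Distributions

For completeness we also derive Proposition 3.1 of [9]. The reduction to finitely many thresholds is known from [5, 13], and the attainment of $\Phi$ now comes from Lemma 2.1.

**Proposition 3.1** *Assume (A1) and (A2), with $W$ rational. Let $z(\omega)$ take the values $z_1,\dots,z_L$ with probabilities $\pi_1,\dots,\pi_L$, and let $a(\omega)$ take the values $a_1<\dots<a_K$. Then $x\in X$ is feasible for (2) if and only if there are $y_{lk}\in Y$ and $v_{lk}\ge0$ such that, for all $l$ and $k$,*

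$$c^\top x+q^\top y_{lk}-a_k\le v_{lk},\qquad Tx+Wy_{lk}=z_l,\qquad\sum_{i=1}^L\pi_iv_{ik}\le A(a_k).\tag{5}$$

*Hence, for linear $g$ and mixed-integer polyhedral $X$, problem (2) is equivalent to a mixed-integer linear program.*

**Proof:** Put $F(\eta):=\sum_l\pi_l[f(x,z_l)-\eta]_+$. On $(-\infty,a_1]$ the difference $F-A$ is nondecreasing, because $A(\eta)+\eta$ is constant there and $F(\eta)+\eta=\sum_l\pi_l\max\{f(x,z_l),\eta\}$. On each $[a_k,a_{k+1}]$ it is convex, because $A$ is affine there. On $[a_K,\infty)$ it equals $F$ and is nonincreasing. So $F-A$ attains its maximum at some $a_k$, and $x$ is feasible exactly when $F(a_k)\le A(a_k)$ for all $k$.

Since $\Phi$ is attained, the least $v_{lk}\ge0$ allowed by the first two conditions of (5) is $[f(x,z_l)-a_k]_+$. With these values the third condition reads $F(a_k)\le A(a_k)$. $\square$
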